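# Stopping-Time Tails and Error Exponents in Best Arm Identification with Fairness Constraints on Subpopulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zheng and Zhu showed that best arm identification with fairness constraints on subpopulations (BAICS) asymptotically takes $T^*(\mu)\ln(1/\delta)$ samples in expectation. We determine how much of this guarantee extends to the probability of a long experiment. With $K$ arms and $M$ constrained subpopulations, the largest fraction of the rate $1/T^*(\mu)$ that a $\delta$-PAC algorithm can guarantee for the tail of its stopping time is exactly $1/(K+M-1)$. Their sampling rule guarantees no positive fraction. We attain the optimal fraction while keeping the optimal expected sample size. For the error probability under a fixed budget, we show that the optimal fraction lies between $1/(K+M)$ and $1/(K+M-1)$. A single fairness constraint therefore changes the price of a fixed budget from logarithmic to linear in the number of arms.

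## 1. Introduction

An experiment that compares several policies should select the right one and should finish on time. In fixed-confidence best arm identification (BAI), the duration is usually measured by its mean. The optimal mean is governed by a characteristic time $T^*(\mu)$ of the instance $\mu$ (Garivier and Kaufmann 2016). For Gaussian observations, $1/T^*(\mu)$ is also the error exponent of the best static allocation chosen with knowledge of $\mu$, a standard benchmark in ranking and selection (Glynn and Juneja 2004, Degenne 2023).

Wu et al. (2023) introduced the BAICS problem, in which the selected arm must have a nonnegative mean on each of $M$ subpopulations. They characterized $T^*(\mu)$ and attained it in expectation by a Track-and-Stop algorithm. Zhu et al. (2026) extended these results to other distributions and fairness requirements.

This paper asks whether the guarantee can be strengthened in two ways. Can the probability of running past time $t$ decay like $e^{-t/T^*(\mu)}$? If the experiment must end at time $t$, can the probability of a wrong selection decay at that rate? Our contributions are the following.

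- We prove that every algorithm loses a factor of at least $K+M-1$ in both exponents in the worst case (Theorem 1). Fixed sampling proportions lose at least $KM$, and the sampling rule of Wu et al. can have tail exponent zero (Proposition 1).
- We give a $\delta$-PAC algorithm whose tail exponent is at least $1/((K+M-1)T^*(\mu))$ on every instance, and whose mean is asymptotically optimal (Theorem 2). The factor $K+M-1$ is thus exact.
- We give a fixed-budget algorithm that loses at most $K+M$, with a finite-sample error bound (Theorem 3). Its sampling weights have a closed form.

Without constraints, the fixed-budget loss is of order $\ln K$ (Audibert et al. 2010, Carpentier and Locatelli 2016, Degenne 2023). Degenne also showed that, when testing whether several means are all positive, the loss can equal the number of means. That task is BAICS with one arm, and it explains the term $M$. Our lower bound uses his method of one-coordinate alternatives, which builds on Carpentier and Locatelli.

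The closest fixed-budget work on BAICS is Mukherjee and Moharir (2026). They give upper and lower bounds, with different constants, in terms of another hardness index. That index can exceed $T^*$ by an unbounded factor, because it charges for every nearly zero entry of an infeasible arm. Komiyama et al. (2022) describe minimax fixed-budget exponents through a game that is intractable in general; see also Komiyama et al. (2025). We borrow the stored-mean update of their Delayed Optimal Tracking algorithm. For unconstrained problems, Balagopalan et al. (2025) construct stopping times with exponential tails, and Li and Wan (2026) show that tracking can have error exponent zero. We know of no earlier result that determines either loss for BAICS.

## 2. Setting and Formulation

There are $K\ge2$ arms and $L\ge2$ subpopulations, with known proportions $q_l>0$ summing to one. The first $M$ subpopulations are constrained, where $1\le M\le L$. Throughout,
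$$R=K+M-1 .$$
At each step the algorithm chooses a *cell* $i=(k,l)$ and observes an independent $\mathcal N(\mu_{k,l},1)$ variable. Let $N_i(t)$ count the samples of cell $i$ up to time $t$. Let $\mathcal F_t$ be the history, including any internal randomness.

The quality of arm $k$ is $\bar\mu_k=\sum_l q_l\mu_{k,l}$. The feasible set is $C(\mu)=\{k:\mu_{k,l}\ge0\text{ for all }l\le M\}$. The *answer* $k^*(\mu)$ is the feasible arm of largest quality, or $0$ if $C(\mu)=\emptyset$. As in Wu et al. (2023), the set $\mathcal S$ consists of the matrices that either have no feasible arm, or have a unique best feasible arm whose constraints hold strictly. Its complement lies in a finite union of hyperplanes.

For a nonnegative matrix $w$, write $|w|=\sum_iw_i$ and $\|z\|_w^2=\sum_iw_iz_i^2$. With $\mathrm{Alt}(\mu)=\{\nu\in\mathcal S:k^*(\nu)\ne k^*(\mu)\}$, the characteristic time is given by
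$$T^*(\mu)^{-1}=\tfrac12\max_{|w|=1}\ \inf_{\nu\in \mathrm{Alt}(\mu)}\|\mu-\nu\|_w^2 . \tag{1}$$
By homogeneity,
$$T^*(\mu)=2\min\big\{|n|:\ n\ge0,\ \|\mu-\nu\|_n\ge1\text{ for all }\nu\in\mathrm{Alt}(\mu)\big\}, \tag{2}$$
and the maximizers in (1) are the normalized minimizers in (2).

An algorithm is *$\delta$-PAC* if, on every $\mu\in\mathcal S$, its stopping time $\tau$ is almost surely finite and its recommendation $\hat k$ is wrong with probability at most $\delta$. A *fixed-budget algorithm* specifies, for each $t$, a procedure that returns $\hat k_t$ after at most $t$ samples. The *exponent* in the two settings is, respectively,
$$\Gamma(\mu)=\liminf_{t\to\infty}-\frac1t\ln \mathbb P_\mu(\tau>t),\qquad \Gamma(\mu)=\liminf_{t\to\infty}-\frac1t\ln \mathbb P_\mu\big(\hat k_t\ne k^*(\mu)\big).$$
In the first definition $\delta$ is held fixed. In either setting, the *efficiency* of an algorithm is $\inf_{\mu\in\mathcal S}T^*(\mu)\Gamma(\mu)$.

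## 3. Lower Bounds on the Tail and Error Probabilities

We first state the lower bound, then explain it through an example, and then prove it.

### 3.1. A bound for all algorithms

**Theorem 1.** *For every $\eta>0$ there is a finite set $\mathcal H\subset\mathcal S$ with the following properties. Put*
$$B_p(t,\mu)=\frac p2\exp\left(-\frac{(1+\eta)\,t}{R\,T^*(\mu)}-\sqrt{2t/p}\right).$$

*(a) For every $\delta<1/2$, every $\delta$-PAC algorithm and every $t\ge1$, some $\mu\in\mathcal H$ satisfies $\mathbb P_\mu(\tau>t)\ge B_p(t,\mu)$ with $p=(1-2\delta)/R$.*

*(b) For every fixed-budget algorithm and every $t\ge1$, some $\mu\in\mathcal H$ satisfies $\mathbb P_\mu(\hat k_t\ne k^*(\mu))\ge B_p(t,\mu)$ with $p=1/(2R)$.*

*In both settings, every algorithm therefore has efficiency at most $1/(K+M-1)$.*

### 3.2. Where the linear loss comes from

**Example 1.** Let $K=3$, $L=M=2$ and $q=(\frac12,\frac12)$. For small $\varepsilon$, suppose the data look like the rows
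$$(-\varepsilon^2,\,16),\qquad(-\varepsilon^4,\,8),\qquad(\varepsilon^6,\,\varepsilon^6).$$
The apparent answer is arm 3, and four changes of a single entry would overturn it. Entry $(1,1)$ could really be $\varepsilon$, entry $(2,1)$ could be $\varepsilon^3$, or either entry of arm 3 could be $-\varepsilon^5$.

In each case the changed cell accounts for almost all of $T^*$. Earlier arms are infeasible by much wider margins. Later arms have much lower quality, so their feasibility is irrelevant. Each of the four alternatives thus calls for almost the whole budget on its own cell, and one of these cells receives at most a quarter.

The same instances expose larger losses for two natural kinds of sampling rule.

**Proposition 1.** *Let $\delta<1/2$.*

*(a) In either setting, a nonadaptive sampling rule with deterministic limiting proportions has efficiency at most $1/(KM)$.*

*(b) A $\delta$-PAC algorithm that applies C-tracking to maximizers of (1) at the empirical means, as in Wu et al. (2023), has $\Gamma(\mu)=0$ for some $\mu\in\mathcal S$.*

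**Remark 1.** The gaps in our construction span a range exponential in $K$, so $\ln T^*$ can be of order $K$ or larger. Theorem 1 is therefore consistent with reductions from fixed confidence to fixed budget that lose logarithmic factors (Balagopalan et al. 2026).

### 3.3. Proofs of Theorem 1 and Proposition 1

Fix $0<\varepsilon\le1/2$ and let $Q=4/(1-q_1)$. For $h\in\mathbb R$, define $\lambda^h$ by
$$\lambda^h_{k,1}=-\varepsilon^{2k},\quad \lambda^h_{k,l}=Q(K-k)\quad(k<K,\ l\ge2),\qquad \lambda^h_{K,l}=h\quad(l\le L).$$
For $h\neq0$ this matrix lies in $\mathcal S$. Its answer is $K$ if $h>0$ and $0$ if $h<0$. Consider the set of $R$ cells
$$I=\{(k,1):k<K\}\cup\{(K,l):l\le M\}.$$
For $h\in\{0,\varepsilon^{2K}\}$ and $i=(k,l)\in I$, obtain $\mu^{h,i}$ from $\lambda^h$ by replacing entry $i$ with $\varepsilon^{2k-1}$ if $k<K$, and with $-\varepsilon^{2K-1}$ if $k=K$. The change $\Delta$ in that entry satisfies $|\Delta|\le(1+\varepsilon)\varepsilon^{2k-1}<1$.

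**Lemma 1.** *The matrix $\mu^{h,i}$ lies in $\mathcal S$, its answer is not $K$, and*
$$\tfrac12\Delta^2\,T^*(\mu^{h,i})\le(1+\varepsilon)^2(1+KL\varepsilon^2).$$

*Proof.* Let $s=\varepsilon^{2k-1}$. Consider the open box centered at $\mu^{h,i}$ with radius $s$ in cell $i$ and radius $s/\varepsilon\le1$ in every other cell. Let $\nu$ lie in this box. Every arm $j<k$ is infeasible, since $\nu_{j,1}<-\varepsilon^{2j}+\varepsilon^{2k-2}\le0$.

If $k=K$, arm $K$ is infeasible too, so $\nu\in\mathcal S$ with answer $0$.

If $k<K$, all entries in row $k$ are positive. Each entry of $\nu$ differs by less than $2$ from the matrix whose row $j$ is $(0,Q(K-j),\dots,Q(K-j))$. That row has quality $4(K-j)$, so $\bar\nu_j$ is strictly decreasing in $j$. Hence $\nu\in\mathcal S$ with answer $k$.

All alternatives to $\mu^{h,i}$ therefore lie outside the box. The matrix $n$ with $s^{-2}$ in cell $i$ and $\varepsilon^2s^{-2}$ elsewhere is admissible in (2). This gives $T^*(\mu^{h,i})\le2s^{-2}(1+KL\varepsilon^2)$. ∎

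The next lemma is a standard change of measure. We let sampling continue after stopping, so that $N_i(t)$ is always defined.

**Lemma 2.** *Suppose $\mu-\lambda$ equals $\Delta\in[-1,1]$ in cell $i$ and zero elsewhere. If $E\in\mathcal F_t$ and $\mathbb P_\lambda(E,\ N_i(t)\le\theta t)\ge p>0$, then*
$$\mathbb P_\mu(E)\ge\frac p2\exp\left(-\tfrac12\theta t\Delta^2-\sqrt{2t/p}\right).$$

*Proof.* Let $W$ be the sum of $X-\lambda_i$ over the observations $X$ of cell $i$ up to time $t$. Under $\lambda$ it is the value of a martingale, with $\mathbb E_\lambda W^2\le t$. Thus $\mathbb P_\lambda(|W|>\sqrt{2t/p})\le p/2$. The likelihood ratio of $\mu$ to $\lambda$ on $\mathcal F_t$ is $\exp(\Delta W-N_i(t)\Delta^2/2)$. Integrate it over $E\cap\{N_i(t)\le\theta t,\ |W|\le\sqrt{2t/p}\}$. ∎

*Proof of Theorem 1.* Choose $\varepsilon$ so that the bound in Lemma 1 is at most $1+\eta$. Let $\mathcal H$ consist of all the $\mu^{h,i}$, together with $\lambda^h$ for $h=\varepsilon^{2K}$.

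(a) The Kullback–Leibler divergence between the laws of $\mathcal F_t$ under $\lambda^0$ and $\lambda^h$ is at most $th^2/2$. Letting $h\downarrow0$ and $h\uparrow0$ in the $\delta$-PAC property gives
$$\mathbb P_{\lambda^0}(\tau\le t,\ \hat k\ne K)\le\delta,\qquad \mathbb P_{\lambda^0}(\tau\le t,\ \hat k\ne 0)\le\delta .$$
So $E=\{\tau>t\}$ has probability at least $1-2\delta$ under $\lambda^0$. On every sample path, some cell of $I$ has at most $t/R$ samples. Hence some fixed $i\in I$ satisfies $\mathbb P_{\lambda^0}(E,\ N_i(t)\le t/R)\ge(1-2\delta)/R$. Apply Lemmas 2 and 1 to $\mu^{0,i}$.

(b) Let $h=\varepsilon^{2K}$. If the error probability under $\lambda^h$ exceeds $1/2$, we are done. Otherwise $E=\{\hat k_t=K\}$ has probability at least $1/2$ under $\lambda^h$. This event is an error under every $\mu^{h,i}$, and the same argument applies.

Since $\mathcal H$ is finite, one $\mu$ serves for infinitely many $t$. It satisfies $T^*(\mu)\Gamma(\mu)\le(1+\eta)/R$, and $\eta$ is arbitrary. ∎

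*Proof of Proposition 1.* (a) Some constrained cell has limiting proportion at most $1/(KM)$. Relabel the arms so that it lies in row $K$. Repeat the preceding proof with this cell and any $\theta>1/(KM)$.

(b) Put $g=\varepsilon^{2K}$. Within sup-norm distance $2g$ of $\lambda^0$, arms $1,\dots,K-1$ are infeasible. In this neighborhood, both membership in $\mathcal S$ and the answer depend only on row $K$.

Let $y\in\mathcal S$ satisfy $\|y-\lambda^0\|_\infty<g$, and let $n$ minimize (2) at $y$. Form $n'$ by setting the first $K-1$ rows of $n$ to zero and then adding $g^{-2}$ to every cell. We check that $n'$ is admissible. An alternative $\nu$ with $\|\nu-y\|_\infty\ge g$ is handled by the added weights. For any other alternative, replacing its first $K-1$ rows by those of $y$ gives an alternative $\nu'$, and $\|y-\nu\|_{n'}\ge\|y-\nu'\|_n\ge1$.

Minimality of $n$ now gives $n_{1,1}\le KL/g^2$. Also $|n|\ge\|y-\lambda^0\|_\infty^{-2}$, because $\lambda^0$ lies in the closure of $\mathrm{Alt}(y)$. So the optimal weight of cell $(1,1)$ tends to zero as $y\to\lambda^0$.

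C-tracking samples every cell infinitely often and keeps each count within $O(\sqrt t)$ of its cumulative target weight (Garivier and Kaufmann 2016, Lemma 7). Under $\lambda^0$, almost surely, the empirical means lie in $\mathcal S$ once all cells are sampled, and they converge to $\lambda^0$. Hence $N_{1,1}(t)/t\to0$ almost surely. For every $\theta>0$ and all large $t$, Lemma 2 applies to $E=\{\tau>t\}$ with $p=(1-2\delta)/2$. Thus $\Gamma(\mu^{0,(1,1)})=0$. ∎

## 4. Algorithm Design and Complexity Analysis

We first construct sampling weights that protect against all instances at once. We then use them in a fixed-confidence algorithm and in a fixed-budget algorithm. All ties are broken by smallest index.

### 4.1. The sampling weights and their calculation

For any matrix $y$, let $f_k(y)=\min_{l\le M}y_{k,l}$ and $c_k(y)=\bar y_k/2$. Define
$$\psi_0=\min_j(-f_j),\qquad \psi_k=\min\Big\{f_k,\ \min_{j\ne k}\max(-f_j,\ c_k-c_j)\Big\}\quad(k\ge1).$$
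Then $y$ lies in $\mathcal S$ with answer $k$ exactly when $\psi_k(y)>0$. Each $\psi_k$ is 1-Lipschitz in the sup norm. The *margin* of $\mu\in\mathcal S$ is $\rho(\mu)=\psi_{k^*(\mu)}(\mu)$. Every matrix at sup-norm distance less than $\rho(\mu)$ from $\mu$ has the same answer.

**Lemma 3.** *For $\mu\in\mathcal S$ there is an explicit $\lambda\notin\mathcal S$ with $\|\lambda-\mu\|_\infty=\rho(\mu)$. Moreover, $T^*(\mu)^{-1}\le\rho(\mu)^2/2$.*

*Proof.* Write $k=k^*(\mu)$ and $\rho=\rho(\mu)$. Define a matrix $D$ from a term attaining the minimum in $\psi_k(\mu)$. If $k=0$ and the term is $-f_j$, let row $j$ of $D$ be all $+1$. If the term is $f_k$, let row $k$ be all $-1$. If it is $\max(-f_j,c_k-c_j)$, do both. The other rows are zero.

The chosen term decreases at unit speed along $D$. With the Lipschitz property, this gives $\psi_k(\mu+sD)=\rho-s$ for $s\ge0$. The point $\lambda=\mu+\rho D$ has $\psi_k(\lambda)=0$ and is a limit of instances with answer $k$. The sets $\{\psi_j>0\}$ are open and disjoint, so $\lambda\notin\mathcal S$.

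For $s>\rho$, we have $\psi_k<0$ near $\mu+sD$. Since $\mathcal S$ is dense, $\lambda$ lies in the closure of $\mathrm{Alt}(\mu)$. The last claim now follows from (1). ∎

The next lemma is the main step. When two arms look feasible and nearly tied, either could hide a violation, and checking both fully would cost weight $2M$. The lemma shows that they can share a total weight of $M$.

Let $y$ be any matrix and let $\emptyset\ne A\subseteq C(y)$. Below, $f_j$ and $c_j$ without an argument are evaluated at $y$. Define the *leader* $a$ and its *lead* $d\ge0$ by
$$a=\arg\max_{j\in A}c_j,\qquad d=\min\Big\{f_a,\ \min_{j\in A\setminus\{a\}}(c_a-c_j)\Big\}. \tag{3}$$
If $d=f_a$, put $x=1$ and omit all terms involving $b$ below. Otherwise let $b$ be the second best arm of $A$, so that $c_a-c_b=d<f_a$. In that case put $x=(f_b+d)/(f_a+f_b)\in[0,1)$. In both cases,
$$xf_a-(1-x)f_b=d. \tag{4}$$
The weights are
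$$w_{j,l}=\max\Big\{\tfrac{q_l}{2}\,\mathbf 1(j\in A,\ |A|\ge2),\ \ x\,\mathbf 1(j=a,\ l\le M),\ \ (1-x)\,\mathbf 1(j=b,\ l\le M)\Big\}. \tag{5}$$

**Lemma 4.** *The weights (5) lie in $[0,1]$ and satisfy $|w|\le M+|A|-1$. For every $\mu\in\mathcal S$ with $k^*(\mu)\in A\cup\{0\}$,*
$$\|y-\mu\|_w\ \ge\ \begin{cases}\rho(\mu)-d,&k^*(\mu)=a,\\ \rho(\mu)+d,&k^*(\mu)\ne a.\end{cases}$$

*Proof.* The total weight is $M$ if $|A|=1$. Otherwise it is at most $M+|A|/2\le M+|A|-1$.

Write $k=k^*(\mu)$, $\rho=\rho(\mu)$ and $e_j=|f_j-f_j(\mu)|$. In some constrained cell of row $j$, the matrices $y$ and $\mu$ differ by at least $e_j$. Jensen's inequality gives
$$\|y-\mu\|_w\ge xe_a+(1-x)e_b. \tag{6}$$
For distinct $j,j'\in A$, the numbers $q_l/2$ on these two rows sum to one. By Jensen's inequality again, the two rows alone contribute to $\|y-\mu\|_w^2$ at least
$$\big[(c_j-c_{j'})-(c_j(\mu)-c_{j'}(\mu))\big]^2. \tag{7}$$

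By the definition of the margin, $f_k(\mu)\ge\rho$ if $k\ge1$. Every arm $j\ne k$ is either *violating*, meaning $f_j(\mu)\le-\rho$, or *beaten*, meaning $k\ge1$ and $c_k(\mu)-c_j(\mu)\ge\rho$.

*Case 1: $k=a$.* Here $e_a\ge\rho-f_a$, which suffices if $d=f_a$. Suppose $d<f_a$. If $b$ is beaten, (7) gives the bound $\rho-d$. If $b$ is violating, then $e_b\ge\rho+f_b$, and (6) and (4) give $\rho-d$.

*Case 2: $k\ne a$ and $a$ is beaten.* Then $k\in A$, and (7) gives the bound $\rho+c_a-c_k\ge\rho+d$.

*Case 3: $k\ne a$ and $a$ is violating.* Here $e_a\ge\rho+f_a$, which suffices if $d=f_a$. Suppose $d<f_a$. If $b=k$ or $b$ is violating, then $e_b\ge\rho-f_b$, and (6) and (4) give $\rho+d$.

It remains to treat the case in which $b$ is beaten by $k\in A\setminus\{a,b\}$. Since $c_b\ge c_k$, rows $b$ and $k$ contribute at least $\rho^2$ by (7). By (4) we have $xf_a\ge d$, so row $a$ contributes at least
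$$x(\rho+f_a)^2\ge2\rho\,xf_a+xf_a^2\ge2\rho d+d^2 .$$
The total is at least $(\rho+d)^2$. ∎

**Corollary 1.** *For every $\lambda\notin\mathcal S$ there are explicit weights $w$ with $|w|\le R$ such that $\|\lambda-\mu\|_w\ge\rho(\mu)$ for all $\mu\in\mathcal S$.*

*Proof.* Take $y=\lambda$ and $A=C(\lambda)$. Since $\lambda\notin\mathcal S$, the set $A$ is nonempty and $d=0$. Lemma 4 covers the answers in $A\cup\{0\}$. For each arm $k\notin A$, add weight one on a constrained cell where $\lambda$ is negative. If $k^*(\mu)=k$, that entry of $\mu$ is at least $\rho(\mu)$. The total weight is at most $(M+|A|-1)+(K-|A|)=R$. ∎

### 4.2. The stopping rule and the optimal tail

The *staged algorithm* runs stages $r=1,2,\dots$ with fresh samples and radii $\gamma_r=\sqrt{(2/r)\ln(8KLr^2/\delta)}$. Stage $r$ has four steps.

1. Sample every cell $r$ times. Let $Y$ be the matrix of means.
2. If $Y\in\mathcal S$ and $\rho(Y)>\gamma_r$, stop and recommend $k^*(Y)$.
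3. Otherwise take $\lambda\notin\mathcal S$ with $\|\lambda-Y\|_\infty\le\gamma_r$, using $Y$ itself or Lemma 3. With $w$ from Corollary 1, draw $r+\lceil r^2w_i\rceil$ new samples from each cell $i$. Let $Y'$ be their means.
4. If $\|Y'-Y\|_\infty>2\gamma_r$, stop and recommend $0$.

Step 4 ends the experiment when the data contradict themselves. This is unlikely under every instance, and its probability is counted in the risk $\delta$.

To retain the optimal mean, we use Theorems 1 and 3 of Wu et al. (2023). They state that every $\delta$-PAC family satisfies $\liminf_{\delta\to0}\mathbb E_\mu\tau/\ln(1/\delta)\ge T^*(\mu)$ on $\mathcal S$, and that their $\delta$-PAC algorithm attains this value as a limit.

The *combined algorithm* first runs their algorithm at risk $\delta/2$ for at most $n_\delta=\lceil\ln^4(2/\delta)\rceil$ samples. If that has not stopped, it runs the staged algorithm at risk $\delta/2$.

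**Theorem 2.** *Both algorithms are $\delta$-PAC and satisfy, for every $\mu\in\mathcal S$,*
$$\Gamma(\mu)\ \ge\ \frac{\rho(\mu)^2}{2(K+M-1)}\ \ge\ \frac1{(K+M-1)\,T^*(\mu)} .$$
*Hence, for every $\delta<1/2$, the largest efficiency of a $\delta$-PAC algorithm is exactly $1/(K+M-1)$. The combined algorithm also satisfies $\mathbb E_\mu\tau/\ln(1/\delta)\to T^*(\mu)$ as $\delta\to0$.*

*Proof.* We begin with the staged algorithm. Given the past, each of the $2KL$ means in stage $r$ deviates from its expectation by more than $\gamma_r$ with probability at most $2e^{-r\gamma_r^2/2}=\delta/(4KLr^2)$. These probabilities sum to less than $\delta$. If no such deviation occurs, step 4 never stops the algorithm, and any recommendation in step 2 is correct.

For the tail, write $\rho=\rho(\mu)$ and condition on the history through step 2 of stage $r$. Surviving the stage requires $\|Y'-\lambda\|_\infty\le3\gamma_r$. Put $z_i=(|\lambda_i-\mu_i|-3\gamma_r)_+$. The entries of $Y'$ are conditionally independent Gaussians, so this event has probability at most
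$$\prod_i\exp\big(-r^2w_iz_i^2/2\big)=\exp\big(-r^2\|z\|_w^2/2\big).$$
The triangle inequality and Corollary 1 give $\|z\|_w\ge\rho-3\sqrt R\,\gamma_r$.

The first $r$ stages use at most $t_r=\sum_{s\le r}\big(Rs^2+KL(2s+1)\big)$ samples. Therefore
$$\mathbb P_\mu(\tau>t_r)\le\exp\Big(-\frac12\sum_{s\le r}s^2\big(\rho-3\sqrt R\,\gamma_s\big)_+^2\Big).$$
We have $\gamma_s\to0$, $t_r\sim Rr^3/3$ and $t_{r+1}/t_r\to1$. It follows that $\tau$ is almost surely finite and $\Gamma(\mu)\ge\rho^2/(2R)$. Lemma 3 gives the second inequality, and Theorem 1 gives optimality.

The combined algorithm is $\delta$-PAC by a union bound. A delay of $n_\delta$ samples does not affect the bound on its exponent.

For its mean, let $\tau_1$ and $\tau_2$ be the stopping times of its two components when run separately. Fix $\mu$ and let $\delta\to0$. After $O(\ln(1/\delta))$ stages, each further stage is survived with conditional probability at most $e^{-r^2\rho^2/8}\le1/2$. Thus $\mathbb E_\mu\tau_2=O(\ln^3(1/\delta))$. By Markov's inequality,
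$$\mathbb E_\mu\tau\le\mathbb E_\mu\tau_1+\mathbb P_\mu(\tau_1>n_\delta)\,\mathbb E_\mu\tau_2\le\mathbb E_\mu\tau_1\Big(1+\frac{\mathbb E_\mu\tau_2}{n_\delta}\Big)=(1+o(1))\,\mathbb E_\mu\tau_1 .$$
The two cited theorems complete the proof. ∎

### 4.3. The fixed-budget algorithm and its error bound

Under a fixed budget, giving up on contradictory data is too costly, because the error itself must be exponentially small. The algorithm instead combines conflicting evidence by a vote weighted by the lead $d$.

Given $t\ge K+M+2KL$, let $m$ be the largest integer with
$$(K+M)m^2+2KLm\le t .$$
The algorithm keeps a table $y$, initially the means of $m$ samples from each cell. To *refresh with weights $w$*, it draws $n_i=\lceil mw_i\rceil\le m$ new samples from each cell with $w_i>0$. With $\bar X_i$ their mean, it sets
$$y_i\leftarrow\Big(1-\frac{n_i}m\Big)y_i+\frac{n_i}m\bar X_i . \tag{8}$$
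This is the stored-mean update of Komiyama et al. (2022).

Initially the active set is $A=\{1,\dots,K\}$. Each arm has score $S_k=0$ and no strikes. While $A\ne\emptyset$ and fewer than $m$ votes have been held, the algorithm performs one of two steps.

- **Check.** If $y_{k,l}<0$ for some $k\in A$ and $l\le M$, choose one such cell. Give arm $k$ a strike, and refresh with weight one on that cell and zero elsewhere.
- **Vote.** Otherwise $A\subseteq C(y)$. Compute $a$, $d$ and $w$ from (3)–(5). Add $d$ to $S_a$ and subtract $d$ from every other active score. Give a strike to each active arm whose score is now at most zero, and refresh with $w$.

After each step, arms with $m$ strikes leave $A$. At the end, the algorithm recommends the active arm with positive score, or $0$ if there is none.

The recommendation is well defined. For two active arms, each vote changes $S_j+S_k$ by $0$ or $-2d$, so at most one active score is positive. The check step resembles the SampleUntilFeasible routine of Mukherjee and Moharir (2026). Here checks and votes draw on the same allowance of strikes, which keeps the coefficient of $K$ equal to one.

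**Theorem 3.** *This algorithm uses at most $t$ samples. For every $\mu\in\mathcal S$,*
$$\mathbb P_\mu\big(\hat k_t\ne k^*(\mu)\big)\le\exp\Big(-\tfrac12\big(m\rho(\mu)-\sqrt{3KLm}\big)_+^2\Big).$$
*In particular, $\Gamma(\mu)\ge1/((K+M)T^*(\mu))$. The supremum of the efficiency over fixed-budget algorithms therefore lies between $1/(K+M)$ and $1/(K+M-1)$.*

*Proof. Step 1: the budget.* At most $Km$ strikes are given. A check uses $m$ samples and gives one strike. A vote uses at most $m(M+|A|-1)+KL$ samples and gives at least $|A|-1$ strikes. There are at most $m$ votes. Including initialization, the number of samples is at most
$$KLm+m\cdot Km+m(mM+KL)\le t .$$

*Step 2: an error requires large deviations in the table.* Let $k=k^*(\mu)$ and $\rho=\rho(\mu)$. Put
$$V=\sum_{\text{steps}}\|y-\mu\|_w^2,$$
where each term uses the weights of that step and the table just before its refresh. We show that a wrong recommendation implies $V\ge m\rho^2$.

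If $k=0$ and the recommendation is wrong, then $A$ is nonempty at the end. So $m$ votes were held, and each contributes at least $\rho^2$ by Lemma 4.

Now let $k\ge1$. Let $u$ be the number of checks on arm $k$. Each contributes at least $\rho^2$, since the checked entry is negative and its true mean is at least $\rho$.

Let $v$ be the index of the last vote that gave arm $k$ a strike, with $v=0$ if there is none. Arm $k$ was active in the first $v$ votes, and its score after them was at most zero. By Lemma 4, in each of these votes $\|y-\mu\|_w$ is at least $\rho$ minus the increment of $S_k$. These $v$ norms thus sum to at least $v\rho$. By the Cauchy–Schwarz inequality, their squares sum to at least $v\rho^2$. Hence $V\ge(u+v)\rho^2$.

If arm $k$ was removed, it received $m$ strikes, so $u+v\ge m$. If it stayed active but was not recommended, then $m$ votes were held and its final score was at most zero, so $v=m$. In both cases $V\ge m\rho^2$.

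*Step 3: the noise controls the table.* For each batch of $n$ samples from a cell $i$, put $Z=\sqrt n(\bar X_i-\mu_i)$. Let $y_i^+$ denote the entry after the update (8). By convexity,
$$m(y_i^+-\mu_i)^2\le(m-n_i)(y_i-\mu_i)^2+Z^2 .$$
Since $n_i\ge mw_i$, this gives
$$mw_i(y_i-\mu_i)^2\le m(y_i-\mu_i)^2-m(y_i^+-\mu_i)^2+Z^2 .$$
Initially, $m(y_i-\mu_i)^2$ equals $Z^2$ for the first batch of cell $i$. Summing over cells and steps, the right side telescopes, and $mV\le\sum_{\text{batches}}Z^2$.

There are at most $KL+Km+KLm\le3KLm$ batches. Each $Z$ is standard normal given all earlier batches. Padding with independent standard normals gives a standard Gaussian vector $G\in\mathbb R^{3KLm}$. By Step 2, an error implies $\|G\|_2\ge m\rho$.

The stated bound follows from the Gaussian concentration inequality $\mathbb P(\|G\|_2\ge\sqrt{3KLm}+s)\le e^{-s^2/2}$ for $s\ge0$. Finally, $m^2/t\to1/(K+M)$, so $\Gamma(\mu)\ge\rho^2/(2(K+M))$. Lemma 3 and Theorem 1 give the remaining claims. ∎

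## 5. Conclusion

The characteristic time of BAICS is attainable in expectation, but it must be multiplied by exactly $K+M-1$ to give a tail rate valid on all instances. One algorithm achieves both the optimal asymptotic mean and this optimal tail guarantee. Under a fixed budget, the corresponding factor lies between $K+M-1$ and $K+M$, whatever the population proportions and the number of unconstrained subpopulations. We have not determined its exact value within this interval. The optimal factors when the gaps are confined to a bounded range also remain open.
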